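# Gaussian Cooling Is Stable for Even Quartic Potentials and Unstable Beyond Degree Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian cooling builds a mass matrix by using the covariance of each stage to precondition the next. We ask whether consecutive covariances stay comparable when the Hessian of the potential is unbounded, as in the untruncated lattice $\phi^4$ model. We prove that they do for every even convex quartic potential on $\mathbb R^d$, whatever its coefficients. The comparison factor is polylogarithmic in $d$, and it is dimension-free when the quartic part is a sum of fourth powers. The reason is that the true covariance is spectrally equivalent to the covariance of the Gaussian variational approximation. Cooling can therefore be run without a Markov chain, using $\tilde O(d\log\kappa)$ gradient queries in general and $\tilde O(\log\kappa)$ for translation-invariant potentials. Both hypotheses are needed: without evenness, or at any degree above four, one stage can change a variance by a power of $d$.

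## 1 Introduction

Let $\pi\propto e^{-U}$ be a log-concave distribution on $\mathbb R^d$ with mode $x^*$. Gradient-based samplers for $\pi$ depend on a linear preconditioner, or mass matrix, which is usually built from the covariance $\Sigma$ of $\pi$. Hofgard and Lindsey [1] estimate $\Sigma$ along the cooling path

$$\pi_t\propto e^{-U_t},\qquad U_t(x)=U(x)+\tfrac t2|x-x^*|^2,\qquad \Sigma_t=\operatorname{Cov}(\pi_t).$$

At each stage they replace $t$ by $\gamma t$, for a fixed $\gamma\in(0,1)$, and precondition $\pi_{\gamma t}$ with an estimate of $\Sigma_t$. The method rests on the comparability of $\Sigma_t$ and $\Sigma_{\gamma t}$. They derive this from the assumption $\alpha B\preceq\nabla^2U\preceq B$ for some fixed matrix $B$, and their bounds are polynomial in $1/\alpha$.

Their main example, the lattice $\phi^4$ model, satisfies this assumption only after truncation. The resulting $\alpha$ tends to zero as the truncation is removed or the mass vanishes. Their experiments nevertheless succeed at small mass and without truncation. We ask whether there is a structural reason for cooling to be stable on such potentials, and how far it extends.

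### 1.1 Contributions

An *even convex quartic* is a convex function

$$U(x)=\tfrac12x^\top Ax+\tfrac1{12}Q[x,x,x,x],$$

where $Q$ is a symmetric four-linear form and $U(x)>0$ for $x\ne0$. We allow $A=0$. We say that $U$ is *of $\phi^4$ type* if $Q[x,x,x,x]$ is a sum of fourth powers of linear forms.

Let $N(0,G)$ be the centered Gaussian minimizing $\mathrm{KL}(\,\cdot\,\|\pi)$. Its covariance solves

$$G^{-1}=\mathcal H(G),\qquad \mathcal H(S):=\mathbb E_{X\sim N(0,S)}\nabla^2U(X).\tag{1}$$

This is the Gaussian variational, or Hartree, approximation.

**Theorem 1.** *There is a universal constant $C$ such that every even convex quartic satisfies*

$$\Lambda^{-1}G\preceq\Sigma\preceq\Lambda G$$

*with $\Lambda=(\log 8d)^C$. If $U$ is of $\phi^4$ type, one can take $\Lambda=C$.*

No weak-coupling assumption is made, and $\pi$ may be nearly singular with respect to every Gaussian. Section 2 deduces that $\Sigma_t$ and $\Sigma_{\gamma t}$ agree up to the factor $\Lambda^2/\gamma$. Section 3 computes $G$ with a nearly optimal number of gradient queries. The next result shows where stability ends.

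**Theorem 2.** *Fix $\gamma\in(0,1)$ and $p>4$. In arbitrarily large dimensions there are a potential $U$, a number $t>0$, and a coordinate whose variances under $\pi_t$ and $\pi_{\gamma t}$ differ by a factor of at least*

*(a) $c\,d^{1/4}$, where $U$ is a convex quartic polynomial that is not even;*

*(b) $d^{c}$, where $U$ is even, convex and homogeneous of degree $p$, and is a polynomial if $p=6$.*

*Here $c>0$ depends only on $\gamma$ and $p$.*

Degree four is critical for the following reason. For an interaction of degree $p$, the map $S\mapsto\mathcal H(S)^{-1}$ can turn a multiplicative error $K$ into $K^{(p-2)/2}$. At $p=4$ it need not contract. Thus it is not enough to show that $\Sigma$ solves (1) up to a constant factor, because that factor could compound along a chain of interacting variables. Our proofs show that convexity makes the error small along any such chain.

### 1.2 Related Work

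**Gaussian Cooling and Rounding.** Gaussian cooling is due to Cousins and Vempala [2]. Kook and Vempala [3] conjectured that Gaussian tilts of an isotropic body have bounded covariance. This is false, and Gao, Ji and Liu [4] showed that the worst-case inflation is of order $d^{2/5}$. A thin-shell bound does survive along the path [5]. General log-concave distributions can be rounded with $\tilde O(d^3)$ zeroth-order queries [6]. The preconditioning guarantees of [1, 7] need global Hessian bounds and do not cover quartic potentials.

**Gaussian Variational Inference.** Equation (1) and the convexity of the variational problem are classical [8, 9]. Katsevich and Rigollet [10] prove that $G$ approximates $\Sigma$ for concentrating posteriors. Margossian and Saul [11] prove that correlations are recovered under elliptical symmetry. Variational covariances have also been used empirically as preconditioners [12]. We know of no earlier spectral comparison that is uniform over a class of potentials like ours. The update in Section 3 is the standard natural-gradient step [13].

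**Lewis Weights.** For sums of $p$th powers, (1) defines the Lewis position [14]. Cohen and Peng [15] showed that the associated iteration contracts when $p<4$, and the heuristic above is their observation. Theorem 1 concerns the endpoint, where that argument stops working.

**Analytic Tools.** We use the recent solution of the Kannan–Lovász–Simonovits (KLS) conjecture [16, 17]. With Klartag's earlier bound [18] in its place, our results hold with extra powers of $\log d$. We also use the $L^2$ method as in [19], a Prékopa–Leindler argument of the kind in [20], and matrix concentration from [21].

## 2 Stability of Gaussian Cooling

From here until Appendix G, $U$ is an even convex quartic, so $x^*=0$. Each $U_t$ is again an even convex quartic, of $\phi^4$ type if $U$ is. Write $G_t$ and $\mathcal H_t$ for the corresponding objects in (1). The variational path is stable with no loss beyond the cooling rate.

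**Proposition 3.** *Equation (1) has a unique positive definite solution. For $t>0$ and $\gamma\in(0,1)$,*

$$\gamma G_t\preceq G_{\gamma t}\preceq\gamma^{-1}G_t .$$

A uniform Hessian bound is impossible for a quartic. The following statement replaces it.

**Corollary 4.** *Let $\Lambda$ be as in Theorem 1 and put $\Lambda'=\Lambda^2/\gamma$. For every $t>0$,*

$$\Sigma_t/\Lambda'\preceq\Sigma_{\gamma t}\preceq\Lambda'\Sigma_t .$$

*If $X\sim\pi_{\gamma t}$, then $\Sigma_t^{-1/2}X$ has Poincaré constant at most $C\Lambda'$, and with probability at least $1-\delta$,*

$$\Sigma_t^{1/2}\,\nabla^2U_{\gamma t}(X)\,\Sigma_t^{1/2}\preceq C\Lambda'\log^2(8d/\delta)\,I .$$

*The last two bounds also hold for $\pi$ preconditioned by $G$, with $\Lambda$ in place of $\Lambda'$.*

## 3 Query Complexity of Cooling Without Sampling

Since $G$ is a good preconditioner, we can follow $G_t$ instead of $\Sigma_t$. This only requires Gaussian samples.

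Assume that radii $R\ge2r>0$ are known with $B(0,r)\subset\{U\le1\}\subset B(0,R)$, and put $\kappa=R^2/r^2$. For a quadratic potential, $\kappa$ bounds the usual condition number. Let $n=O(\log 8d)$ be the least integer with $\sqrt d\,(3/4)^n\le1/6$, and put $\rho=1/(30n)$.

**Algorithm 1 (Variational Gaussian cooling).**

1. Set $t_0=Cd/(\rho r^2)$ and $P=t_0I$.
2. Let $t$ run through the values $(1-\rho/4)^kt_0$, $k\ge0$, up to and including the first one below $\rho^2/(dR^2)$, and then through the value $0$. For each $t$, repeat $n$ times:
   - average $\nabla^2U_t$ over $m$ fresh samples from $N(0,P^{-1})$ to obtain $\widehat H$;
   - set $P\leftarrow\frac12(P+\widehat H)$.
3. Return $\widehat G=P^{-1}$.

Below, $\tilde O$ hides powers of $\log(8d/\delta)$ and $\log\log\kappa$.

**Theorem 5.** *For a suitable $m=\tilde O(1)$, Algorithm 1 uses $\tilde O(d\log\kappa)$ gradient queries. With probability at least $1-\delta$, it returns $\widehat G$ with $\|G^{1/2}\widehat G^{-1}G^{1/2}-I\|\le\rho$. In particular,*

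$$(2\Lambda)^{-1}\Sigma\preceq\widehat G\preceq2\Lambda\Sigma .$$

The linear dependence on $d$ is necessary. For Gaussian targets $G=\Sigma$, and estimating $\operatorname{tr}\Sigma$ within a constant factor requires $\Omega(d)$ queries already at polynomial condition number [22].

### 3.1 Translation-Invariant Case

Suppose that $U$ is invariant under the translations of a periodic lattice. All matrices in Algorithm 1 can then be kept diagonal in the Fourier basis $\{f\}$. Draw $g\sim N(0,I)$ and set $Y=P^{-1/2}\nabla U_t(P^{-1/2}g)$. Define the eigenvalue of $P^{-1/2}\widehat HP^{-1/2}$ at $f$ as the average of $m$ independent copies of $\operatorname{Re}\big(\langle f,Y\rangle\overline{\langle f,g\rangle}\big)$.

**Theorem 6.** *With this estimator, the guarantee of Theorem 5 holds with $\tilde O(\log\kappa)$ gradient queries.*

For comparison, the bounds in [1] are $\tilde O(d^{4/3}\log\kappa)$ and $\tilde O(d^{1/3}\log\kappa)$, for the different class of potentials with $\alpha=\Theta(1)$.

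## 4 Examples and Applications

### 4.1 Lattice $\phi^4$ Theory

Let $\Delta$ be the Laplacian of any finite weighted graph, and let

$$U(\phi)=\tfrac12\langle\phi,(\Delta+m_0I)\phi\rangle+\tfrac14\sum_x\lambda_x\phi_x^4,\qquad m_0\ge0,\quad \lambda_x>0 .$$

Equation (1) reads $G^{-1}=\Delta+m_0I+3\operatorname{diag}(\lambda_xG_{xx})$. By Theorem 1, the interacting covariance is within a universal factor of this free covariance with shifted masses. The factor is independent of the graph and the couplings, and it persists at $m_0=0$.

The same conclusion covers quartic gradient interactions. It also covers convex $O(N)$ models, since the square of a positive semidefinite quadratic form is a sum of fourth powers. Convex matrix models such as $\operatorname{tr}X^4$ fall under the polylogarithmic case.

### 4.2 Subspaces of $L_4$

If $U$ is of $\phi^4$ type and $A=0$, then $U^{1/4}$ is the norm of a $d$-dimensional subspace of $L_4$. The matrix $\Sigma$ is proportional to the covariance of its unit ball, and $G$ defines its Lewis ellipsoid. Theorem 1 says that the Lewis position of such a ball is isotropic up to scaling and a universal factor.

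## 5 Conclusion

For even convex quartics, consecutive stages of Gaussian cooling have comparable covariances, and a mass matrix can be found without sampling from the target. Stability fails if either evenness or the degree bound is dropped. Our results concern the preconditioner; we have not analyzed the Langevin discretization used in [1] on untruncated potentials. We also do not know whether the logarithms in Theorem 1 are needed outside the $\phi^4$ type.

## A Outline

Appendices B and C collect the tools. Appendix D proves the dimension-free case of Theorem 1, and Appendix E proves the general case; the two are independent. Appendix F proves Corollary 4 and the query bounds. Appendix G proves Theorem 2.

## B Notation and Technical Tools

Write $\ell=\log 8d$, and let $C,c$ denote positive universal constants. The spectral norm is $\|\cdot\|$, and $\|\cdot\|_F$ is the Euclidean norm of the entries of a matrix or tensor. For a random matrix $Z$, put $\|Z\|_k=(\mathbb E\|Z\|^k)^{1/k}$. For a random vector $Y$, put $\operatorname{Var}Y=\mathbb E|Y-\mathbb EY|^2$. We abbreviate $v^\top Mv$ to $M[v]$, and set

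$$q(x)=Q[x,x,x,x],\qquad Q(E)_{kl}=\sum_{i,j}Q_{ijkl}E_{ij},\qquad Q[E,E']=\sum_{k,l}Q(E)_{kl}E'_{kl}.$$

Then $H(x):=\nabla^2U(x)=A+Q(xx^\top)$ and $\mathcal H(S)=A+Q(S)$. Convexity implies that $A\succeq0$ and that $Q(\cdot)$ preserves the semidefinite order. Also $q^{1/4}$ is a seminorm, so polarization and rescaling give

$$|Q[x_1,x_2,x_3,x_4]|\le C\prod_iq(x_i)^{1/4}.\tag{2}$$

The Fisher information of $\pi$ is $\mathcal I=\mathbb E_\pi H=\mathcal H(\Sigma)$. Theorem 1 is invariant under linear changes of coordinates, so we may normalize either $\Sigma$ or $G$ to be the identity.

We use the following known results.

- **Cramér–Rao.** $\Sigma^{-1}\preceq\mathcal I$.
- **KLS** [16, 17]. There is a universal $\psi\ge1$ such that every log-concave measure with covariance $\Sigma$ satisfies $\operatorname{Var}f\le\psi\|\Sigma\|\,\mathbb E|\nabla f|^2$.
- **Bochner's formula and density** [19]. Let $L=\Delta-\nabla U\cdot\nabla$. For $\varphi\in C_c^\infty$, we have $\mathbb E(L\varphi)^2=\mathbb E\|\nabla^2\varphi\|_F^2+\mathbb EH[\nabla\varphi]$. The functions $L\varphi$ are dense among the mean-zero functions in $L^2(\pi)$.
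- **Matrix concentration** [21, Theorem 7.1]. Let $X$ have a smooth log-concave density with Poincaré constant $\lambda$. Let $F$ be a polynomial with values in the symmetric matrices of size at most $2d^2$. For integers $k\ge\ell$,
$$\|F(X)-\mathbb EF\|_{2k}\le Ck\sqrt\lambda\,\Big\|\Big(\sum_i(\partial_iF(X))^2\Big)^{1/2}\Big\|_{2k}.\tag{3}$$

The lower bound in Theorem 1 follows from the upper bound. Indeed, if $\Sigma\preceq\Lambda G$ with $\Lambda\ge1$, then $\Sigma^{-1}\preceq\mathcal H(\Sigma)\preceq\Lambda G^{-1}$. The upper bound will come from the next lemma.

**Lemma 7.** *Suppose that $\Sigma=I$, $X\sim\pi$ and $|v|=1$. There is a random vector $u=u(X)$ with*

$$\mathbb Eu=v,\qquad \mathbb EH[u]+\psi^{-1}\mathbb E|u-v|^2\le1 .$$

*Consequently, if $Y\in L^2$ and $Z\in L^1$ satisfy $H(X)[w]\ge2\langle Y,w\rangle-Z$ for all $w\in\mathbb R^d$, then*

$$2\langle\mathbb EY,v\rangle-\mathbb EZ-\psi\operatorname{Var}Y\le1.\tag{4}$$

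*Proof.* Choose $\varphi_j\in C_c^\infty$ with $-L\varphi_j\to\langle v,x\rangle$ in $L^2(\pi)$, and put $u_j=\nabla\varphi_j$. Integration by parts gives $\mathbb Eu_j=-\mathbb E[XL\varphi_j]\to v$. By Bochner's formula and KLS,

$$\mathbb EH[u_j]+\psi^{-1}\operatorname{Var}u_j\le\mathbb E(L\varphi_j)^2\to1 .$$

The same inequality for differences shows that $u_j$ converges in $L^2$, and Fatou's lemma gives the first claim. For (4), take $w=u$ and use

$$2\,\mathbb E\langle Y-\mathbb EY,u-v\rangle\ge-\psi\operatorname{Var}Y-\psi^{-1}\mathbb E|u-v|^2.\qquad\blacksquare$$

## C The Variational Covariance

*Proof of Proposition 3.* Up to a constant, $\mathrm{KL}(N(0,S)\|\pi)$ equals $\mathbb EU(S^{1/2}g)-\log\det S^{1/2}$, where $g\sim N(0,I)$. This is a strictly convex and coercive function of $S^{1/2}\succ0$. It has a unique critical point, and the critical point equation is (1).

Let $\lambda\ge1$ be minimal such that $\lambda^{-1}G_t\preceq G_{\gamma t}\preceq\lambda G_t$. If $\lambda>1/\gamma$, then

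$$\lambda^{-1}\big(A+tI+Q(G_t)\big)\prec A+\gamma tI+Q(G_{\gamma t})\prec\lambda\big(A+tI+Q(G_t)\big).$$

Taking inverses contradicts the minimality of $\lambda$. ∎

**Lemma 8.** *Suppose that $G=I$, and put $\mathcal LE=\frac12(E-Q(E))$. For symmetric $E$ and $n$ as in Section 3,*

$$\|Q(E)\|\le\|E\|,\qquad\|\mathcal LE\|\le\|E\|,\qquad\|\mathcal L^nE\|\le\tfrac16\|E\|.$$

*Proof.* The first two bounds follow from $Q(I)=I-A\preceq I$ and order preservation. The map $Q$ is self-adjoint for the Frobenius inner product, and the first bound shows that its eigenvalues are at most $1$. For $g\sim N(0,I)$, Wick's formula gives

$$0\le\mathbb EQ[g,g,Eg,Eg]=Q[I,E^2]+2Q[E,E]\le\|E\|_F^2+2Q[E,E].$$

So the eigenvalues of $Q$ are at least $-1/2$, and those of $\mathcal L$ lie in $[0,3/4]$. Hence $\|\mathcal L^nE\|\le(3/4)^n\sqrt d\,\|E\|$. ∎

## D Potentials of $\phi^4$ Type

Normalize $\Sigma=I$ and write $Q=\sum_i\lambda_ia_i^{\otimes4}$ with $|a_i|=1$ and $\lambda_i>0$. Then $\mathcal I=A+\sum_i\lambda_ia_ia_i^\top$.

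### D.1 The Fisher Information Is Bounded

Let $v$ be a top unit eigenvector of $\mathcal I$, with eigenvalue $K_1$. Suppose that $K_1\ge64$, and put

$$\theta=4/K_1,\qquad B=\sum_i\lambda_i\mathbf 1\{\langle a_i,X\rangle^2<\theta\}\,a_ia_i^\top .$$

Then $H(X)\succeq\theta(\mathcal I-B)\succeq0$ and $B^2\preceq K_1B$. A log-concave density on $\mathbb R$ with variance one is bounded by $1$, so $\mathbb EB\preceq2\sqrt\theta\,\mathcal I$. Applying (4) with $Y=\theta(\mathcal I-B)v$ and $Z=\langle Y,v\rangle$ gives

$$1\ge\theta K_1(1-2\sqrt\theta)-2\psi\theta^{5/2}K_1^2\ge2-64\psi K_1^{-1/2}.$$

Thus $\|\mathcal I\|\le C_0:=(64\psi)^2$.

### D.2 A Maximum Principle

Fix a small universal $\eta\in(0,1/2)$, to be chosen below. Put $K=\|G^{-1}\|$ and $\epsilon=K^{-2}$. We derive a contradiction from $\epsilon\le\eta^6/2$. This proves $\Sigma\preceq CG$.

**Step 1: normalization.** Since $G\succeq I/K$, we have $G^{-1}=\mathcal H(G)\succeq\mathcal I/K\succeq I/K$. So $S=G/K$ has spectrum in $[\epsilon,1]$, and $Sv=\epsilon v$ for some unit vector $v$. With $s_i=S[a_i]$, equation (1) becomes

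$$A/K+\sum_i\lambda_is_ia_ia_i^\top=\epsilon S^{-1}.\tag{5}$$

Subtracting $\epsilon\mathcal I\succeq\epsilon I$ gives

$$\sum_i\lambda_i(s_i-\epsilon)a_ia_i^\top\preceq\epsilon(S^{-1}-I).\tag{6}$$

Write $a_i=l_i+h_i$, where $l_i$ is the projection onto the eigenspaces of $S$ with eigenvalue at least $\eta$. Then

$$(1-\eta)|h_i|^2\le1-s_i,\qquad(I-S)[l_i]\le1-s_i,\qquad|l_i|^2\le s_i/\eta.\tag{7}$$

Let $J=\{i:s_i\ge\eta^3\}$. Every term in (6) is positive semidefinite, so compressing (6) to those eigenspaces gives

$$N:=\sum_{i\in J}\lambda_il_il_i^\top\preceq2\epsilon\eta^{-4}(I-S)\preceq\eta^2(I-S).\tag{8}$$

Finally, put $\omega_i=\lambda_i\langle a_i,v\rangle^2$ and $W=\sum_i\omega_i(1-s_i)$.

**Step 2: a test field with gain $\eta W$.** Let $b_i=l_i+\eta h_i$ and

$$Y=Av+\sum_i\lambda_i\langle a_i,v\rangle\langle a_i,X\rangle\langle b_i,X\rangle a_i,\qquad Z=A[v]+\sum_i\omega_i\langle b_i,X\rangle^2 .$$

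Completing the square in each term shows that $H(X)[w]\ge2\langle Y,w\rangle-Z$. By (7),

$$2\langle a_i,b_i\rangle-|b_i|^2=1-(1-\eta)^2|h_i|^2\ge s_i+\eta(1-s_i).$$

Evaluating (5) at $v$ gives $A[v]/K+\sum_i\omega_is_i=1$. Therefore

$$2\langle\mathbb EY,v\rangle-\mathbb EZ\ge1+(1-1/K)A[v]+\eta W.\tag{9}$$

**Step 3: its variance is $O(\eta^2W)$.** By KLS, $\operatorname{Var}Y\le4\psi\|T\|_F^2$, where

$$T=\sum_ic_i\,a_i\otimes a_i\otimes b_i,\qquad c_i=\lambda_i\langle a_i,v\rangle.$$

Split $T$ into four parts:

$$T_1=\eta\sum_ic_i\,a_i^{\otimes2}\otimes h_i,\qquad T_2=\sum_{i\notin J}c_i\,a_i^{\otimes2}\otimes l_i,$$

$$T_3=\sum_{i\in J}c_i\,(a_i^{\otimes2}-l_i^{\otimes2})\otimes l_i,\qquad T_4=\sum_{i\in J}c_i\,l_i^{\otimes3}.$$

We use the inequality $\|\sum_iy_i\otimes z_i\|_F^2\le\|\sum_iy_iy_i^\top\|\sum_i\|z_i\|_F^2$. With $y_i=\sqrt{\lambda_i}a_i$, it combines with (7) to give

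$$\|T_1\|_F^2\le C_0\eta^2\sum_i\omega_i|h_i|^2\le2C_0\eta^2W,\qquad\|T_2\|_F^2\le C_0\eta^2\sum_{i\notin J}\omega_i\le2C_0\eta^2W.$$

Next take $y_i=\sqrt{\lambda_i}l_i$. Since $\|a_i^{\otimes2}-l_i^{\otimes2}\|_F^2=1-|l_i|^4\le2|h_i|^2$, (7) and (8) give $\|T_3\|_F^2\le4\eta^2W$.

For the last part, use $2|\langle a_i,v\rangle\langle a_j,v\rangle|\le\langle a_i,v\rangle^2+\langle a_j,v\rangle^2$ and $|\langle l_i,l_j\rangle|\le1$:

$$\|T_4\|_F^2=\sum_{i,j\in J}c_ic_j\langle l_i,l_j\rangle^3\le\sum_{i\in J}\omega_iN[l_i]\le\eta^2W.$$

Hence $\psi\operatorname{Var}Y\le C_1\eta^2W$ for a universal $C_1$.

**Step 4: conclusion.** Choose $\eta<1/C_1$. Then (4) and (9) force $A[v]=0$ and $W=0$. Since $1-s_i\ge(1-\epsilon)\langle a_i,v\rangle^2$, this implies $q(v)=0$. So $U(v)=0$, a contradiction. ∎

## E General Even Quartics

Without a decomposition into fourth powers, we must extract the tensor bounds from convexity alone. We keep $\Sigma=I$ in Sections E.1 and E.2.

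### E.1 Bounds on the Quartic Tensor

**Lemma 9.** *If $g$ is a standard Gaussian vector in a subspace of dimension $r$, then $\mathbb Eq(g)\le Cr$.*

*Proof.* Taylor expansion about the midpoint gives

$$\tfrac12\big(U(x)+U(y)\big)-U\big(\tfrac{x+y}2\big)\ge\tfrac12\chi(x-y),\qquad\chi=q/96 .$$

Apply the Prékopa–Leindler inequality to $e^{\langle\theta,x\rangle-U(x)}$, $e^{-\langle\theta,y\rangle-\chi^*(\theta)-U(y)}$ and $e^{-U}$, where $\chi^*$ is the Legendre transform. This yields

$$\mathbb Ee^{\langle\theta,X\rangle}\,\mathbb Ee^{-\langle\theta,X\rangle}\le e^{\chi^*(\theta)}.$$

The second factor is at least $1$. By the Donsker–Varadhan formula and $\chi^{**}=\chi$, we get $\chi(\mathbb E_\nu X)\le\mathrm{KL}(\nu\|\pi)$ for every $\nu$.

Let $\Pi$ be the projection onto the subspace. With $g$ independent of $X$, put $Y=\Pi X+g$ and $z=\mathbb E[X\mid Y]$. Applying the last inequality to the conditional laws bounds $\mathbb E\chi(z)$ by the mutual information of $X$ and $Y$, which is at most $\frac r2\log2$. Moreover $\operatorname{Cov}z-\Pi/2=\operatorname{Cov}(z-Y/2)\succeq0$. For an independent copy $z'$, (2) now gives

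$$\mathbb Eq(g)=3Q[\Pi,\Pi]\le12\,\mathbb EQ[z,z,z',z']\le C\,\mathbb Eq(z)\le Cr.\qquad\blacksquare$$

**Lemma 10.** *Suppose either that $D=I$ and $\epsilon=1$, or that $0\prec D\preceq I$ and $Q(D)\preceq\epsilon D^{-1}$ with $0<\epsilon\le1$. Then for all matrices $E,E'$ and vectors $v$,*

$$|Q[DE,E']|\le C\ell\,\epsilon^{1/4}\|E\|_F\|E'\|_F,\tag{10}$$

$$\|Q[v,D\,\cdot\,,\cdot\,,\cdot\,]\|_F^2\le C\ell^7\epsilon^{1/4}\,Q(I)[v].\tag{11}$$

*Proof.* For $g$ and $\Pi$ as in Lemma 9, we have $\mathbb Eq(Dg)\le C\epsilon r$. In the first case this is Lemma 9. In the second, $D\Pi D\preceq D$ gives $\mathbb Eq(Dg)\le3\operatorname{tr}(\Pi DQ(D)D)\le3\epsilon r$.

*Proof of (10).* A partial isometry of rank $r$ has the form $\mathbb E[gg'^\top]$, where $g$ and $g'$ are standard Gaussians in $r$-dimensional subspaces. So for partial isometries of ranks $r$ and $r'$, (2) and Hölder's inequality bound the left side of (10) by $C\epsilon^{1/4}\sqrt{rr'}$.

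A matrix $E$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$ is a combination of partial isometries of rank $r$ with coefficients $\sigma_r-\sigma_{r+1}$. The bound follows from

$$\sum_r(\sigma_r-\sigma_{r+1})\sqrt r\le\sum_r\sigma_r/\sqrt r\le\sqrt\ell\,\|E\|_F .$$

*Proof of (11).* Abbreviate $Q[a,a,b,b]\ge0$ to $(a|b)$. Adding $(b+y\,|\,v\pm a)\ge0$ and $(b-y\,|\,v\mp a)\ge0$ gives

$$4|Q[v,a,y,b]|\le(v|b)+(a|y)+(v|y)+(a|b).$$

Replace $(b,y,v,a)$ by $(sb,y/s,s'v,a/s')$ and optimize over $s,s'>0$ to obtain

$$2|Q[v,a,y,b]|\le\sqrt{(v|b)(a|y)}+\sqrt{(v|y)(a|b)}.\tag{12}$$

Let $T=Q[v,D\,\cdot\,,\cdot\,,\cdot\,]$, $\tau=\|T\|_F$ and $h=Q(I)[v]$. For each of the three slots of $T$, contracting $T$ with itself over the other two gives a positive semidefinite matrix of trace $\tau^2$. Order its eigenvectors by decreasing eigenvalue, and group them by indices in $[r,2r)$ for $r=1,2,4,\dots$. Each block has dimension at most $r$ and eigenvalues at most $\tau^2/r$.

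There are $O(\ell)$ blocks per slot. So for some blocks $V_1,V_2,V_3$, with parameters $r_1,r_2,r_3$, the restriction of $T$ has squared norm $\tau_0^2\ge c\tau^2/\ell^3$. By symmetry assume $r_3\ge r_2$. Put

$$(D_1,D_2,D_3)=(D,I,I),\qquad(m_1,m_2,m_3)=(\epsilon r_1,r_2,r_3).$$

Choose an ordering $(i,j,k)$ of the slots with $j\ne1$. Insert independent standard Gaussians $g_i\in V_i$ and $g_j\in V_j$ into slots $i$ and $j$, and project the resulting vector onto $V_k$. Call the projection $z$. Then $\mathbb E|z|^2=\tau_0^2$ and $\operatorname{Cov}z\preceq(\tau^2/r_k)\Pi_{V_k}$.

Set $a=D_ig_i$, $y=D_jg_j$ and $b=D_kz$, so that $\mathbb EQ[v,a,y,b]=\tau_0^2$. We have

$$\mathbb E(v|b)\le h\tau^2/r_k,\qquad\mathbb E(v|y)\le h,\qquad\mathbb E(a|y)\le C\sqrt{m_im_j}.$$

Given $g_j$, the pair $(a,b)$ is Gaussian. Its cross-covariance, or the transpose of it, has the form $DE$ with $\mathbb E\|E\|_F^2\le\tau^2$. Wick's formula, (2) and (10) therefore give

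$$\mathbb E(a|b)\le C\tau^2\big(\sqrt{m_im_k}/r_k+\ell\epsilon^{1/4}\big).$$

Taking expectations in (12) and using Cauchy–Schwarz, we obtain

$$\tau^2\le C\ell^6h\left(\frac{\sqrt{m_i}\,(\sqrt{m_j}+\sqrt{m_k})}{r_k}+\ell\epsilon^{1/4}\right).$$

If $r_1\le\epsilon^{-1/3}r_3$, take $(i,j,k)=(1,2,3)$. Otherwise take $(2,3,1)$. In both cases the fraction is at most $2\epsilon^{1/3}$. ∎

### E.2 An Almost Lossless Bound on the Covariance

We first show that

$$\mathcal I\preceq C\ell^7\,\Sigma^{-1}.\tag{13}$$

For a unit vector $v$, KLS and (11) with $D=I$ give $\operatorname{Var}(Hv)\le C\ell^7\mathcal I[v]$. Apply (4) with $Y=sHv$ and $Z=s^2H[v]$ to get $(2s-s^2-Cs^2\ell^7)\,\mathcal I[v]\le1$. The choice $s=c\ell^{-7}$ proves (13).

The factor in (13) is too large to iterate. For a suitable part of $\mathcal I$, it can be brought close to one.

**Proposition 11.** *Let $\zeta\in(0,1)$, $M\ge(C\ell/\zeta)^C$ and $D=(\mathcal I+MG^{-1})^{-1}$. Then*

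$$A+Q(D)\preceq(1+\zeta)\Sigma^{-1}.$$

*Proof.* Cramér–Rao gives $D\preceq\Sigma=I$. Also $Q(D)\preceq Q(G)/M\preceq G^{-1}/M\preceq D^{-1}/M^2$. So Lemma 10 applies with $\epsilon=M^{-2}$.

Define $F(x)=Q[Dx,(2I-D)x,\cdot\,,\cdot\,]$. Since $Q[x-Dx,x-Dx,\cdot\,,\cdot\,]\succeq0$,

$$H(x)\succeq A+F(x),\qquad\mathbb EF=Q(2D-D^2)\succeq Q(D).$$

Write $F=\sum_{i,j}x_ix_jF_{ij}$ with $F_{ij}=F_{ji}$. The norm on the right of (3) is that of the block column with entries $\partial_iF$, which is linear in $x$ and has mean zero. Applying (3) again, to the symmetric dilation of this column, gives

$$\mathbb E\|F-\mathbb EF\|\le C\ell^2\Big(\Big\|\sum_{i,j}F_{ij}^2\Big\|^{1/2}+\big\|(F_{ij})_{i,j}\big\|\Big),$$

where the last norm is that of the $d^2\times d^2$ block matrix. By (11) and (13), the first term in parentheses is at most $C\ell^7\epsilon^{1/8}$. By (10), the second is at most $C\ell\epsilon^{1/4}$.

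Let $\theta=c\zeta$. Our choice of $M$ ensures $\mathbb E\|F-\mathbb EF\|\le\theta^3$, so the event $\Omega=\{\|F-\mathbb EF\|\le\theta\}$ has probability at least $1-\theta^2$. Let $v$ be a top unit eigenvector of $A+Q(D)$, with eigenvalue $b$, and take $u$ from Lemma 7. On $\Omega$,

$$H[u]\ge b\langle u,v\rangle^2-\theta|u|^2\ge b\big(1+2\langle u-v,v\rangle\big)-\theta|u|^2,$$

and elsewhere $H[u]\ge0$. Since $\mathbb Eu=v$ and $\mathbb E|u-v|^2\le\psi$, taking expectations gives

$$1\ge b\,(1-\theta^2-2\sqrt\psi\,\theta)-\theta(1+\psi).$$

For small $c$, this yields $b\le1+\zeta$. ∎

### E.3 Proof of Theorem 1

Now normalize $G=I$, so that $A+Q(I)=I$, and put $K=\|\Sigma\|$. Apply Proposition 11 with $\zeta=1/(20n)$ and $M=\ell^C$. We will use Choi's inequality [23] in the form

$$(A+Q(D))^{-1}\preceq A+Q(D^{-1}).$$

To verify it, write $D=\sum_j\mu_j\Pi_j$ spectrally and take a Schur complement in

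$$\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes A+\sum_j\begin{pmatrix}\mu_j&1\\1&\mu_j^{-1}\end{pmatrix}\otimes Q(\Pi_j)\succeq0 .$$

Since $D^{-1}=A+Q(\Sigma)+MI$, Proposition 11 now gives a linear inequality:

$$\Sigma\preceq(1+\zeta)\big(Q^2(\Sigma)+(M+2)I\big)\preceq Q^2(\Sigma)+e_0I,\qquad e_0:=\zeta K+2(M+2).$$

Here $Q^j$ is the $j$th iterate of $Q(\cdot)$. Let $v$ be a top unit eigenvector of $\Sigma$, and put $s_j=Q^j(\Sigma)[v]$. Iterating the last inequality shows that the even terms stay large:

$$s_{2j}\ge K-je_0 .$$

To bound the odd terms, let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $K/2$. We have $0\preceq Q(\Sigma)\preceq KI$, and $Q(\Sigma)\preceq C\ell^7\Sigma^{-1}$ by (13). Thus

$$Q(\Sigma)\preceq2\Pi Q(\Sigma)\Pi+2\Pi^\perp Q(\Sigma)\Pi^\perp\preceq(C\ell^7/K)I+4(KI-\Sigma).$$

Applying $Q^{2j}$ gives $s_{2j+1}\le C\ell^7/K+4je_0$.

Lemma 8 limits how long this alternation can last:

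$$\frac K6\ge(\mathcal L^n\Sigma)[v]=2^{-n}\sum_{j=0}^n(-1)^j\binom njs_j\ge\frac K2-\frac52ne_0-\frac{C\ell^7}K .$$

Since $\frac52n\zeta=\frac18$, we conclude that $K\le CnM+C\ell^7/K$. Hence $K\le\ell^C$. ∎

## F Query Complexity Proofs

**Lemma 12.** *Suppose that $\mathcal H(I)\preceq2I$. Let $X_1,\dots,X_m$ be independent copies of a centered vector $X$ with a smooth log-concave density and Poincaré constant at most $\lambda$, where $\lambda\ge1$. For integers $k\ge\ell$,*

$$\|H(X)\|_{2k}\le C\lambda k^2,\qquad\Big\|\frac1m\sum_iH(X_i)-\mathbb EH(X)\Big\|_{2k}\le\frac{C\lambda k^2}{\sqrt m}.$$

*Proof.* Fix a unit vector $v$. If $w$ is a unit eigenvector of $Q[x,v,\cdot\,,\cdot\,]$ with eigenvalue $\mu$, Cauchy–Schwarz gives $\mu^2\le Q[x,x,w,w]\,Q[v,v,w,w]$. Summing over an eigenbasis yields

$$\sum_i(\partial_iH)^2[v]=4\|Q[x,v,\cdot\,,\cdot\,]\|_F^2\le8\|H(x)\|.$$

Also $\mathbb EH\preceq2\lambda I$. So (3) shows that $a=\|H(X)\|_{2k}$ satisfies $a\le2\lambda+Ck\sqrt{\lambda a}$, which proves the first bound. The Poincaré inequality tensorizes, so (3) bounds the second quantity by $Ck\sqrt{\lambda a/m}$. ∎

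*Proof of Corollary 4.* The covariance comparison combines Theorem 1 and Proposition 3. The Poincaré bounds then follow from KLS. Apply Lemma 12 in coordinates where $G=I$, with $\lambda=\psi\Lambda$ and $k=\lceil\log(8d/\delta)\rceil$. Markov's inequality gives $H(X)\preceq C\Lambda k^2G^{-1}$ with probability at least $1-\delta$. For the remaining claim, apply this to $U_{\gamma t}$ and use $G_{\gamma t}^{-1}\preceq\Lambda\gamma^{-1}\Sigma_t^{-1}$. ∎

*Proof of Theorem 5.* At a given $t$, work in coordinates where $G_t=I$, and write $P=I+E$. Suppose for now that every estimate satisfies $\|\widehat H-\mathcal H_t(P^{-1})\|\le2\rho^2$.

*One stage.* Since $P^{-1}=I-E+E^2(I+E)^{-1}$, each update takes the form

$$E\leftarrow\mathcal LE+\xi,\qquad\|\xi\|\le\|E\|^2+\rho^2,$$

provided $\|E\|\le1/2$. If $\|E\|\le\rho$ at the start of the stage, Lemma 8 shows inductively that $\|E\|\le\rho+5j\rho^2\le2\rho$ after $j\le n$ updates. At the end of the stage, $\|E\|\le\rho/6+5n\rho^2=\rho/3$. By Proposition 3, the error is at most $\rho$ at the next positive value of $t$.

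*The first stage.* In the original coordinates, $A\preceq2r^{-2}I$, and (2) gives $Q(I)\preceq Cdr^{-4}I$. Since $G_t\preceq I/t$,

$$tI\preceq G_t^{-1}\preceq(t+2r^{-2}+Cdr^{-4}/t)I.$$

So the initial error is at most $\rho$ for our choice of $t_0$.

*The last stage.* We have $|x|^2\le R^2(1+U(x))$, and (1) gives $\mathbb E_{N(0,G)}U\le d/2$. Hence $\|G\|\le2dR^2$. For $t\le\rho^2/(dR^2)$, the matrix $G_t^{-1}$ is thus a fixed point of the update for $t=0$ with an admissible estimation error. By the one-stage bound, its error relative to $G^{-1}$ cannot lie in $(\rho/3,\rho]$. This error is continuous in $t$ and vanishes at $t=0$, so it is at most $\rho/3$. The last stage therefore also starts with error at most $\rho$.

*Cost.* There are $O(\ell^2\log(d\kappa))$ updates. In coordinates where $P=I$, we have $\mathcal H_t(I)\preceq2I$. By Lemma 12 and a union bound, $m=\tilde O(1)$ gives the assumed accuracy at every update with probability at least $1-\delta$. Each Hessian costs $4d$ gradient queries, because $s\mapsto\nabla U(x+se_j)$ is a cubic polynomial. ∎

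*Proof of Theorem 6.* Only the estimator changes. Gaussian integration by parts gives $\mathbb E[Yg^\top]=P^{-1/2}\mathcal H_t(P^{-1})P^{-1/2}$. This matrix is diagonal in the Fourier basis, so the estimator is unbiased.

Since $\mathbb EY=0$, the Gaussian Poincaré inequality and Lemma 12 give $\mathbb E|\langle f,Y\rangle|^2\le C\ell^4$. The error in each mode is a polynomial of degree four in Gaussian variables. By hypercontractivity, its $L^k$ norm is at most $Ck^2\ell^2/\sqrt m$. A union bound over modes and updates shows that $m=\tilde O(1)$ suffices, and each sample costs one gradient query. ∎

## G Two Cautionary Counterexamples

In this appendix, constants may depend on $\gamma$ and $p$.

### G.1 Quartics That Are Not Even

Let $\varphi(y)=y^4+y^3+y^2$, so that $\varphi''\ge1$. Let $\mu(s)$ be the mean of the density proportional to $e^{-\varphi(y)-sy^2/2}$. It is negative and tends to $0$ as $s\to\infty$, so $\mu(t)\ne\mu(\gamma t)$ for some $t>0$. For $(y,z)\in\mathbb R^N\times\mathbb R$, let $\bar y$ be the average of the $y_i$, and define

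$$\xi=N^{1/8}\big(\bar y-\mu(t)\big),\qquad U(y,z)=\sum_i\varphi(y_i)+(z+\xi)^4+(z-\xi)^4 .$$

Since $U(0)=O(\sqrt N)$, the minimizer has $z=0$ and all $y_i$ equal to a number of size $O(N^{-1/4})$.

For $s\in\{t,\gamma t\}$, the $y$-marginal of $\pi_s$ is a reweighting of a $1$-strongly log-concave product measure with coordinate means $\mu(s)+O(N^{-1/4})$. The weight is

$$\int\exp\big(-2z^4-12z^2\xi^2-2\xi^4-sz^2/2\big)\,dz .$$

It is at most $C$ everywhere, and at least $e^{-C\sqrt N}$ when $|\bar y-\mu(s)|\le1$. Gaussian concentration for the product measure therefore gives $\bar y=\mu(s)+O(N^{-1/4})$ with $\pi_s$-probability at least $1-e^{-\sqrt N}$.

Given $y$, the coordinate $z$ is centered. Its conditional variance is at most $(24\xi^2+s)^{-1}$, and it is at least $c$ when $|\xi|\le1$. With the probability above, $\xi=o(1)$ under $\pi_t$ and $|\xi|\ge cN^{1/8}$ under $\pi_{\gamma t}$. So the variance of $z$ drops from at least $c$ to $O(N^{-1/4})$. This proves Theorem 2(a). ∎

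### G.2 Even Potentials of Degree Above Four

We construct a chain of blocks, each of which amplifies a change in the one before it. Put $\beta=p/2-1>1$ and fix a large integer $J$. For a large constant $C_1$, set

$$\epsilon_j=e^{-C_1\beta^j},\qquad n_J=J+1,\qquad n_j=n_{j+1}\lceil\epsilon_j^{-2}\rceil\quad(0\le j<J).$$

Take blocks $x_j\in\mathbb R^{n_j+1}$ with radii $r_j=|x_j|$. The total dimension satisfies $\log d\le C\beta^J$. Put $w_0=r_0^2/n_0$ and $w_j=r_j^2/(\epsilon_jn_j)$ for $j\ge1$, and define

$$U=\frac1p\sum_{j=0}^{J-1}\frac{n_{j+1}}{\epsilon_j}\,u_j^{p/2},\qquad u_j=w_j+\epsilon_jw_{j+1}.$$

Each term is the $p$th power of a Euclidean seminorm, so $U$ has the required form.

Under $\pi_t$, the radii have density proportional to $e^{-V}$, where $V=U_t-\sum_jn_j\log r_j$ is strictly convex in $(r_0,\dots,r_J)$. The equations for its minimizer $r^*$ are

$$w_0^{-1}=t+\theta_0u_0^\beta,\qquad w_j^{-1}=u_{j-1}^\beta+\theta_ju_j^\beta+t\epsilon_j\quad(1\le j\le J).\tag{14}$$

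Here $\theta_j=n_{j+1}/(\epsilon_jn_j)\le\epsilon_j$, and the $\theta_J$ term is absent.

Let $a=\log(1/\gamma)$ and $\eta=a(\beta-1)/(4\beta)$. For $t\in\{1,\gamma\}$, consider the box

$$\big|\log w_j-(-\beta)^j\log(1/t)\big|\le\eta(1+\beta+\dots+\beta^j),\qquad0\le j\le J .$$

The right side is at most $a\beta^j/4$, so $|\log w_j|\le2a\beta^j$ on the box. If $C_1$ is large, the right sides of (14) are then within a factor $e^\eta$ of $t$ and $w_{j-1}^\beta$, respectively. The map defined by (14) therefore sends the box into itself. By Brouwer's theorem, the minimizer lies in the box. In particular, the values of $(r_J^*)^2$ at $t=1$ and $t=\gamma$ differ by a factor of at least $e^{a\beta^J/2}$.

It remains to pass from the mode to the variance. Put $\tau=r_J/r_J^*$. Convexity of the other terms of $V$ gives $V(r)-V(r^*)\ge n_J(\tau-1-\log\tau)$. Every log-concave density proportional to $e^{-V}$ in dimension $J+1$ satisfies $\mathbb EV-\min V\le J+1=n_J$. By Jensen's inequality, $\mathbb E\tau-1-\log\mathbb E\tau\le1$, so $c\le\mathbb E\tau\le C$. Since $\tau$ is positive and log-concave, also $c\le\mathbb E\tau^2\le C$.

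By rotational symmetry, each coordinate of $x_J$ has variance $\mathbb Er_J^2/(n_J+1)$. Between $t=1$ and $t=\gamma$, this variance changes by a factor of at least $ce^{a\beta^J/2}$, which exceeds $d^{c}$ for large $J$. This proves Theorem 2(b). ∎
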